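# Linear versus Exponential AVB Latency in TSN: Load Thresholds for Gate Schedules Fixed before the Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Time-Sensitive Networking (TSN), Audio-Video-Bridging (AVB) traffic passes through a Credit-Based Shaper (CBS) and through gates that close for Scheduled Traffic (ST). The latency bound of Zhao, Pop, Zheng, Daigmorte and Boyer can grow exponentially with the number $H$ of hops, and it ignores the offsets between the Gate-Control Lists (GCLs) of different ports. This paper studies when that growth is real. We assume GCLs with a common cycle of $n$ frame intervals, fixed before the AVB flows are chosen. We also assume a common idle slope, zero switching latency and sufficiently small frames.

Let $\rho$ be the AVB load relative to the idle slope, and let $\gamma$ be the fraction of time the AVB gates are closed. On trees with traffic toward the root, suitable offsets make the latency linear in $H$ if $(1+2/n)\rho<\min\{\gamma,1-\gamma\}$. In this range there are instances on which every analysis that ignores offsets is exponentially pessimistic. If $\gamma<\rho\le 1-\gamma$, then on trees of large constant fan-in every choice of GCLs admits flows with exponential latency. As the fan-in grows, the base of the exponential approaches that of the bound of Zhao et al. The largest $\rho$ that gates can support with linear latency on all trees tends to $1/2$ as $n$ grows. For fixed $n$, on topologies with large girth and enough end systems, the corresponding load is $\Theta(1/\log\chi)$, where $\chi$ is the chromatic number.

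## I. Introduction

TSN lets traffic with different timing needs share an Ethernet network [2]. In the TSN/GCL+CBS architecture, ST frames use reserved windows, and each AVB class uses the remaining time through one FIFO queue and one CBS per port. Certifying such a network requires a bound on the worst-case end-to-end delay (WCD) of the AVB flows.

Zhao et al. [1] give such a bound for any number of AVB classes, with the credit either frozen or not frozen during guard bands. They derive a service curve and a shaping curve for each port, and add the resulting delays along the route. Related per-port results appear in [3], [4], [5]. Two features of the method matter here. The delay at one hop enlarges the bursts at the next, so the bound can grow geometrically. The curves also stay the same when the GCL of a port is shifted in time, so the bound does not depend on the offsets between ports.

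Burst growth does occur in FIFO networks without gates. Charny and Le Boudec [6] and Bennett et al. [7] obtain large delays from recursive networks, and Andrews [8] proves instability at arbitrarily small loads. Maile et al. [9] use a recursive network to show that the local parameters of a CBS port do not bound its delay.

Gates can counteract this growth by holding early frames until late ones catch up. This is the principle of Golestani's stop-and-go queueing [10] and of Cyclic Queuing and Forwarding (CQF) [2], which uses at least two queues per class. Offsets have been used to tighten bounds for window-based ST traffic [11] and to configure CQF [12]. Sun et al. [13] develop a network calculus in absolute time for gated ports. These works give upper bounds or configurations. We know of no earlier delay lower bound of exponential size that holds against every gate schedule.

Under the model of Sect. II, our contributions are the following.

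- We prove an offset-aware bound that is linear in the hop count (Theorem 1). It needs one AVB window per cycle and a condition on consecutive offsets. It covers both credit rules and any class with bounded credit.
- We prove that on trees of large fan-in no choice of GCLs prevents exponential delay when the closed fraction $\gamma$ is below the relative AVB load $\rho$ (Theorem 2). The base matches that of [1] up to any $\varepsilon>0$. The two theorems locate the threshold at $\rho=\gamma$ within a factor $1+2/n$, for $\gamma\le 1/2$. On the linear side, every analysis that ignores offsets can be exponentially pessimistic (Corollary 2).
- We show that, for fixed $n$, the load that gates can support on a topology of large girth and chromatic number $\chi$, with enough end systems, is $\Theta(1/\log\chi)$ (Corollary 1 and Theorem 3).

The amplification of an existing burst (Lemma 3) adapts the recursive idea of [6], [7], [9]. The main new step is to show that arbitrary gates cannot keep this amplification from starting. The lower bounds use small frames and large constants, and they let the flows be chosen after the GCLs.

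Sects. II and III describe the network and its ports. Sect. IV recalls the bound of [1]. Sect. V contains the results and proofs, Sect. VI gives a numerical example, and Sect. VII concludes.

## II. System Model

A network consists of switches and end systems joined by full-duplex links of rate $C$. Each end system is attached to one switch and is a talker or a listener. We identify a directed link with the output port that feeds it. Clocks are synchronized, and propagation and switching latencies are zero.

We study one AVB class, with idle slope $a<C$ at every port. A flow $f$ follows a simple path from a talker to a listener. It has frame size $l_f$, minimum frame interval $p_f\le p$, and rate $r_f=l_f/p_f$. As in [1], the model has no minimum frame size. A set of flows is *admissible* if the rates at each port sum to at most $r$. The *relative load* is

$$\rho=r/a .$$

All GCLs have cycle $P=np$, where $n$ is a positive integer, and finitely many windows per cycle. Let $\delta_h$ be the fraction of time for which the AVB gate of port $h$ is open. We assume $\delta_h\ge\rho$, since otherwise admissible flows overload the port.

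The GCLs are fixed first, as happens when the ST schedule is built offline and AVB flows are admitted later by bandwidth. We write $D^*(H)$ for the supremum of the end-to-end delay over all admissible flow sets with routes of at most $H$ ports, and over all their release times.

The tree $\mathcal T(\Delta,H)$ is the complete $\Delta$-ary tree of height $H-1$. Its leaves are talkers, its inner nodes are switches, and each switch also has $\Delta$ listeners. Routes go toward the root and then leave to a listener. A port has *level* $d$ if it leaves a node of height $d$, so every route visits levels $0,1,2,\dots$ in order.

## III. TSN/GCL+CBS Output Port

Let $l$ be the largest AVB or best-effort frame size present, and let $g=l/C$. The class is served in FIFO order, with non-preemptive priority between classes. A frame may start only if the gate is open, the credit is non-negative, and the frame will finish before the gate closes.

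The credit starts at zero and falls by one for each bit sent. It also grows at rate $a$ while the gate is open and either the class is backlogged or the credit is negative. Positive credit is reset when the queue empties. Under the frozen rule, growth is suspended during guard bands, which lie within the last $g$ time units of a window. Our theorems hold for both rules.

The credit is always at least $-l$. We write $\bar c$ for any valid upper bound on it. Such bounds for multiple classes are the subject of [1, Thm. 3].

For the highest AVB class, with one window of length $W$ per cycle and $a\le C(1-g/W)$, one can take $\bar c=2l$. To see this, consider an interval that starts with zero credit, has positive credit afterwards, and contains open time $O$. The class transmits during all of this open time, except for one lower-priority frame at the start and the last $g$ units of each window. These exceptions total at most $2g+gO/W$. The final credit is therefore at most $aO-C(O-2g-gO/W)\le 2l$.

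## IV. Network Calculus Background

Network calculus bounds the delay at a FIFO port by the horizontal distance between an arrival curve and a service curve [14]. For the standard credit rule, [1] uses the service curve

$$\beta(t)=a\left[t-\alpha_{ST}(t)/C-\bar c/a\right]_\uparrow^+ ,$$

where $[\cdot]^+_\uparrow$ is the non-negative non-decreasing closure and $\bar c$ is the credit bound of [1]. The staircase $\alpha_{ST}(t)/C$ bounds the closed time in any interval of length $t$. For open fraction $\delta$, it is at most $(1-\delta)(t+P)$. Hence $\beta(t)\ge a\delta(t-T_0)$, where $T_0=((1-\delta)P+\bar c/a)/\delta$.

Suppose all ports of $\mathcal T(\Delta,H)$ have open fraction $\delta$, and put $u=\rho/\delta$. If the bounds for the earlier hops sum to at most $J$, the arrival curve used in [1] is at most $r(t+p+J)$. The next hop then contributes at most $T_0+u(p+J)$. So the end-to-end bound of [1] is at most

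$$(p+T_0/u)\left((1+u)^H-1\right). \tag{1}$$

We call an analysis *offset-blind* if its result does not change when the GCLs of individual ports are shifted in time. The analysis of [1] is offset-blind. So is any method that sees the gates only through per-port service and shaping curves.

## V. Worst-case Analysis for AVB Traffic

### A. A linear bound from gate offsets

Define

$$\tau=p+g+\frac{\bar c}{r},\qquad B=\rho(P+2p)+2g+\frac{2\bar c+l}{a}.$$

**Theorem 1 (Linear bound).** Suppose the AVB gate of each port $h$ is open exactly during the windows $[\phi_h+iP,\ \phi_h+iP+W)$, $i\in\mathbb Z$, where $W\ge B$. Suppose that whenever $h$ follows $h'$ on a route,

$$\Phi_{h',h}:=(\phi_h-\phi_{h'})\bmod P\ \in\ [B,\,P-W]. \tag{2}$$

Then, in any topology and for any admissible flow set, a frame with route $h_1,\dots,h_H$ has delay at most

$$P+\tau+\sum_{j=2}^{H}\Phi_{h_{j-1},h_j}.$$

*Proof.* Consider first a talker port, and let $T$ be a closing time. We claim that a frame released at $t\le T-\tau$ has been sent by $T$.

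Suppose not. Let $s\le t$ be the last instant at which the queue was empty and the credit zero, before counting the arrivals at that instant. No reset occurs in $(s,T]$, and the credit grows at rate $a$ at least during the first $W-g$ units of each window. One such part ends at $T-g$, and $W-g\ge\rho P$. These parts therefore cover at least $\rho(T-g-s)$ of the interval. The number of bits sent is at least

$$r(T-g-s)-\bar c\ \ge\ r(t-s+p).$$

This covers everything released in $[s,t]$, which contradicts FIFO order and proves the claim.

Call the frames of a flow $f$ that its talker sends in one window a *batch*. If that window closes at $T$, the batch was released in $(T-P-\tau,T]$. Its size is thus at most $r_f(P+\tau+p)$. One batch from each flow crossing a given port amounts to at most

$$Q=r(P+2p+g)+\bar c .$$

If a batch is assigned to a window of $h'$, assign it to the window of the next port $h$ that opens $\Phi_{h',h}$ later. Each window of $h$ is assigned at most one batch per flow. By (2), frames sent in the window of $h'$ reach $h$ after the previous window of $h$ has closed. They also reach $h$ at least $B$ before the assigned window closes.

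We show by induction on closing times that every window sends exactly its assigned batches. Take a window of a switch port that closes at $T$. By induction, nothing is left from earlier windows, and all assigned frames have arrived by $T-B$. No frame from a later upstream window arrives by $T$. If the queue were non-empty at $T$, it would be non-empty throughout $(T-B,T]$. The port would then send at least $a(B-g)-l-\bar c\ge Q$ bits in that interval, a contradiction.

A frame's first window closes less than $P+\tau$ after its release, and each further window closes $\Phi_{h',h}$ after the preceding one. ∎

**Corollary 1 (Choice of offsets).** The conditions of Theorem 1 can be met for all routes at once in each of the following cases.

1. The network is $\mathcal T(\Delta,H)$ and $B\le\min\{W,P-W\}$.
2. The network has chromatic number at most $\binom{\nu}{\lfloor \nu/2\rfloor}$ for some $\nu\ge2$, and $B\le W=P/\nu$.

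*Proof.* In case 1, give the ports of level $d$ the offset $dB$.

In case 2, we use the classical arc coloring of [15], [16]. Give each node $v$ a set $S_v\subset\{1,\dots,\nu\}$ of size $\lfloor\nu/2\rfloor$, with different sets at adjacent nodes. Give the port $(v,v')$ a color $j\in S_v\setminus S_{v'}$ and the offset $jP/\nu$. A port entering $v$ has its color outside $S_v$, and a port leaving $v$ has its color inside $S_v$. Consecutive ports therefore have $\Phi\in[P/\nu,\,P-P/\nu]$. ∎

For the highest class, $B\to(1+2/n)\rho P$ and $\tau\to p$ as $l\to0$. With sufficiently small frames, the delay is therefore at most $(H+2)P$ in each of these settings:

- on $\mathcal T(\Delta,H)$ with closed fraction $\gamma$, if $(1+2/n)\rho<\min\{\gamma,1-\gamma\}$;
- on any bipartite network, including any tree with arbitrary routes, if $(1+2/n)\rho<1/2$;
- on any network of chromatic number $\chi$, if $(1+2/n)\rho<1/(2\lceil\log_2\chi\rceil)$.

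The rest of this section proves converses to these three statements.

### B. Fluid scenarios

From now on only the class under study sends traffic. We divide amounts of data by $a$, so that they are measured in units of time. A *fluid port* is a FIFO queue served at rate 1 while its gate is open.

Let $m$ be an integer to be fixed below, and put $q=\rho p/(m+1)$. A *bundle* is a fluid source with a fixed route. It releases messages $0,1,2,\dots$ of size $q$ with period $p$, each at a constant rate over a short interval. It may be stopped after any amount of data.

A bundle is realized by many flows with interval $p$ and equal frame size $l$, whose releases are evenly staggered. These flows are admissible if no port carries more than $m+1$ bundles.

**Lemma 1 (From fluid to frames).** Consider finitely many bundles whose routes have no cyclic dependency between ports. Suppose that in the fluid network one bundle has released message 0 by time $t_0$, and that none of its data has crossed a certain port of its route by time $t_1$. Then, for all sufficiently small frames, the realization has a frame with delay at least $t_1-t_0$.

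*Proof.* We work on the finite horizon ending at $t_1$. Constants in $O(l)$ may depend on everything except $l$.

While the credit is positive and the gate is open, the class transmits, except during the last $g$ units of a window. There are finitely many windows, so the credit stays within $O(l)$ of zero.

Let $A$ and $D$ be the cumulative arrivals and departures of a port, and let $\mathrm{op}(s,t)$ be its open time in $[s,t]$. The credit rule gives $D(t)-D(s)\le \mathrm{op}(s,t)+O(l)$. Equality holds up to $O(l)$ when $s$ is the last instant with an empty queue and zero credit. Hence

$$D(t)=\inf_{s\le t}\{A(s)+\mathrm{op}(s,t)\}+O(l).$$

Without the error term, this is the equation of a fluid port.

Write bars for fluid quantities, which are continuous. Assume by induction over the ports that $A_b=\bar A_b+O(l)$ uniformly for each bundle $b$. Then $D=\bar D+O(l)$. By FIFO order, for each $t$ there are times $s,\bar s$ such that, for all $b$,

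$$D_b(t)=\bar A_b(s)+O(l),\qquad \bar D_b(t)=\bar A_b(\bar s).$$

The differences $\bar A_b(s)-\bar A_b(\bar s)$ have a common sign and sum to $O(l)$, so each is $O(l)$. Store-and-forward adds an error of at most one frame. This completes the induction.

By time $t_1$, only $O(l)$ of the given bundle has crossed the given port. For small $l$ this is less than $q$, so a frame of message 0 has not been delivered. ∎

A *scenario* for a link $h$ entering a switch is a set of bundles, with at most $m+1$ on any port. Apart from their listener ports, the routes lie in a subtree of the network that is directed toward $h$ and ends with $h$. One bundle crossing $h$ is *tagged*. It is never stopped, and its route after $h$ is left open. The *depth* of the scenario is the number of ports on a longest directed path of the subtree.

We use three operations.

- *Shift.* A scenario can be moved in time by a multiple of $P$.
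- *Stop.* The tagged bundle can be stopped after an amount $y$. By FIFO order and the tree structure, this does not change the progress of its first $y$ units.
- *Merge.* Take scenarios for $m+1$ links entering a switch $v$, and a link $h=(v,v')$ such that none of them comes from $v'$. Send their tagged bundles through $h$. Keep one tagged. Stop the other $m$, which we call *cross traffic*, and send them to a listener of $v'$ reserved for $h$.

In a tree, the merged scenarios use disjoint ports. The same holds up to depth $H$ in a network of girth greater than $2H$. Each switch needs at most $m+1$ listeners. A scenario of depth at most $H-1$ is completed by sending its tagged bundle to a listener, and all routes then have at most $H$ ports.

### C. Building up jitter

Choose $\delta\le1$ with $\delta_h\le\delta$ for all ports. Put $u=\rho/\delta$. Choose $0<\varepsilon\le u/2$ and an integer $\kappa\ge4/\rho$. Define

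$$\theta=\frac p\kappa,\quad K=n\kappa,\quad w=\lfloor\rho\kappa\rfloor-2,\quad R=K\left\lceil\frac{16}{\rho\varepsilon}\right\rceil,\quad Z=\frac{\theta}{5nwK}.$$

Let $m$ be the least integer such that

$$m+1\ge\frac4{\rho\varepsilon}\qquad\text{and}\qquad n(R+nwK)\,q\le Z. \tag{3}$$

Then $w\ge2$ and $mq=\rho p-q\ge(w+1)\theta$.

*Slot* $s$ is the interval $[s\theta,(s+1)\theta]$, so a cycle has $K$ slots. A slot is *good* for a port if the gate is open for at least $3Z$ in it, and *bad* otherwise. Every cycle has a good slot, because $\rho P\ge4\theta>3ZK$.

Let $e_h(x)$ be the first good slot of $h$ strictly after slot $x$. This map is non-decreasing and satisfies $x<e_h(x)\le x+K$ and $e_h(x+K)=e_h(x)+K$. Powers of $e_h$ denote iteration.

A *state* is a pair $(s,E)$. Here $E(0)\le E(1)\le\cdots$ are integers with $E(j+n)=E(j)+K$, and $s\ge E(0)$ is an integer. The *lag* of the state is $s-E(0)$. Its *bunch* is the set of messages $j$ with $E(j)\le s$. A state of lag $\Lambda$ has at most $n(\Lambda+1)$ messages in its bunch. Informally, $E$ is the timetable of undisturbed messages, and $s$ is the slot to which message 0 has been delayed.

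A link *has* the state $(s,E)$ if there are an instant $\mu$ in slot $s$ and two scenarios, called *early* and *late*, with these properties.

- **(S1)** In both, tagged message 0 has been released by the end of slot $E(0)$.
- **(S2)** In both, no tagged data crosses the link before slot $s$, and each message $j$ has crossed by the end of slot $\max\{s,E(j)\}$.
- **(S3)** In the early scenario, the bunch has crossed by $\mu$. In the late scenario, no tagged data crosses before $\mu$.

A talker can release a bundle in the first halves, or in the second halves, of the slots $x+j\kappa$. We therefore regard a talker as having $m+1$ inputs, each with the state $(x,\ j\mapsto x+j\kappa)$ for every $x$.

The next lemma says that the timetable advances by one good slot per hop, while message 0 can be made to advance by several.

**Lemma 2 (One hop).** Suppose $m+1$ inputs that can be merged into $h$ have states $(s_i,E_i)$. Suppose all lags are below $R$, all $s_i$ are equal modulo $K$, and all bunches have at least $k$ messages, where $1\le k\le n$. Let $1\le z\le kw$. Then, for some $i$, the link $h$ has the state

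$$\left(e_h^{\,z}(s_i),\ e_h\circ E_i\right).$$

*Proof.* Write $e=e_h$. Choose the input $i$ for which $\mu_i-s_i\theta$ is largest, and write $(s,E)=(s_i,E_i)$. Use its late scenario and keep its bundle tagged. For the other inputs, use the early scenarios, shifted so that their slots coincide with $s$. Stop each of them after an amount $y\le kq$. All cross traffic then reaches $h$ within slot $s$, ahead of all tagged data.

Let $b(y)$ be the cross traffic still queued at the end of slot $s$. This function is continuous, with

$$b(0)=0,\qquad b(kq)\ge mkq-\theta\ge kw\theta\ge z\theta .$$

Put $s'=e^z(s)$. Strictly between $s$ and $s'$ there are $z-1$ good slots and fewer than $nwK$ bad slots. Their total open time $O$ satisfies

$$O+2Z\le(z-1)\theta+3ZnwK+2Z\le z\theta .$$

For the new early scenario, choose $y$ with $b(y)=O+Z$. For the new late scenario, choose $y$ with $b(y)=O+2Z$. The cross traffic then ends after exactly $Z$, respectively $2Z$, units of open time in slot $s'$. No tagged data leaves earlier. Let $\mu'$ be the first instant at which $2Z$ units of open time have passed in slot $s'$.

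The state $(s',e\circ E)$ has lag below $R+nwK$. By (3), its bunch has total size at most $Z$. Every message in this bunch has $E(j)<s'$, so it has arrived when slot $s'$ begins. The bunch therefore leaves by $\mu'$ in the early scenario. It leaves by the end of slot $s'$ in the late scenario, since that slot is good.

Finally, take the good slots $x>s'$ in increasing order. At most $n$ messages satisfy $e(E(j))=x$. They have arrived when slot $x$ begins, and all earlier messages have left by induction. Since $nq\le Z$, they leave by the end of slot $x$. This proves (S2) and (S3), and (S1) is inherited. ∎

We call a link *ripe* if it has a state of lag at least $R$.

### D. Amplifying a burst

Put $\lambda=1+u-\varepsilon$. For $i\ge0$, let $J=R\theta\lambda^i$ and $S=(i+2)P$. A link has *stage* $i$ if it has a scenario and a time $T$ with these properties.

- **(A1)** Tagged message 0 has been released by $T-J+P$.
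- **(A2)** No tagged data crosses the link before $T$.
- **(A3)** For every $y>0$, the first $y$ units of tagged data have crossed by
$$T+S+\max\{y/\rho,\ yp/q-J\}.$$

**Lemma 3 (Amplification).** A ripe link has stage 0. If $m+1$ inputs that can be merged into $h$ have stage $i$, then $h$ has stage $i+1$. A scenario of stage $i$ and depth at most $H-1$ gives $D^*(H)\ge P\lambda^i$.

*Proof.* For a state $(s,E)$ of lag at least $R$, take $T=s\theta$. Then (A1) and (A2) follow from (S1) and (S2). The first $y$ units lie in messages $j\le y/q$, and

$$E(j)\le E(0)+K\lceil j/n\rceil\le s-R+j\kappa+K .$$

Together with (S2), this gives (A3) with $S=2P$.

Now take $m+1$ inputs of stage $i$. Keep one tagged, and let $T$ be its time. Stop each of the others after $Jq/p=\rho J/(m+1)$ units. By (A2) and (A3), each delivers its data within an interval of length $S+J/(m+1)$. Shift each so that this interval ends in $(T-P,T]$. The cross traffic still queued at $T$ is then at least

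$$\frac{m\rho J}{m+1}-\frac{J}{m+1}-S-P\ \ge\ \left(\rho-\frac2{m+1}\right)J-S-P .$$

Let $T'\ge T$ be the first time from $T$ on at which no cross traffic remains. An interval of length $t$ contains at most $\delta(t+P)$ open time. By (3),

$$T'-T\ge(u-\varepsilon/2)J-(i+4)P/\delta .$$

Since $\lambda^i\ge(1+i)u/2$, we have

$$\varepsilon J/2\ge 8P\lambda^i/\rho\ge4(1+i)P/\delta\ge(i+4)P/\delta .$$

Hence $J':=J+T'-T\ge\lambda J$.

No tagged data leaves before $T'$. From $T'$ on, the port serves only tagged data, and it clears an amount $x$ of continuous backlog within time $x/\rho+P$. By considering the start of the last busy period, we see that the first $y$ units have left by

$$\max_{0\le y'\le y}\left[\max\left\{T',\ T+S+\frac{y'}{\rho},\ T+S+\frac{y'p}{q}-J\right\}+\frac{y-y'}{\rho}+P\right].$$

As $p/q\ge1/\rho$, this is at most $T'+S+P+\max\{y/\rho,\ yp/q-J'\}$. Also $T'-J'=T-J$. Replacing $J'$ by $\lambda J\le J'$ only weakens (A1) and (A3), so $h$ has stage $i+1$.

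The last statement follows from (A1), (A2) and Lemma 1, because $J-P\ge P\lambda^i$. ∎

### E. The threshold on trees

**Theorem 2 (Exponential delay on trees).** Fix $n$, $0<\rho\le\delta\le1$ and $0<\varepsilon\le\rho/(2\delta)$. Consider GCLs whose open fractions all lie in $[\rho,\delta]$ and which satisfy one of the following conditions.

1. All ports have the same GCL, with the same offset.
2. Every port has closed fraction at most $\gamma$, for a fixed $\gamma<\rho$. The GCLs are otherwise arbitrary.

There are constants $\Delta$ and $H_0$, depending only on the fixed parameters, such that for every $H\ge H_0$ and all such GCLs on $\mathcal T(\Delta,H)$,

$$D^*(H)\ \ge\ P\left(1+\frac\rho\delta-\varepsilon\right)^{H-H_0}. \tag{4}$$

*Proof. Case 1.* Take $\kappa=\lceil4/\rho\rceil$ and $\Delta=m+1$. All ports have the same map $e$. Start from the talker state with $x=0$, and apply Lemma 2 at each level with $k=1$ and $z=2$ until the links become ripe.

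The links of level $d$ get a state with $s=e^{2(d+1)}(0)$ and $E(0)=e^{d+1}(0)$. Its lag is at least $d+1$. So all upward links of some level below $R$ are ripe. Lemma 3 gives (4) with $H_0=R+1$.

*Case 2.* Take $\kappa=\lceil6/(\rho-\gamma)\rceil$. A bad slot is closed for more than $\theta-3Z$, and $3ZK\le\theta$. Each port therefore has at most $\gamma K+1$ bad slots per cycle. Since $w\ge\rho\kappa-3$,

$$nw-(\gamma K+1+n)\ge(\rho-\gamma)K-4n-1\ge1 . \tag{5}$$

Put $d_0=n(nR+1)$ and $\Delta=(m+1)2^{Kd_0}$.

*Selecting a uniform subtree.* The *pattern* of a port is its set of good slots modulo $K$. There are at most $2^K$ patterns. By induction and the pigeonhole principle, each upward link of level at most $d_0$ is the last link of a complete $(m+1)$-ary subtree in which links of equal level have equal patterns. Fix such a subtree for a link of level $d_0$, and let $e_d$ be its map at level $d$.

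For $i\in\mathbb Z$, put $E_0(i)=L_0(i)=i\kappa$ and define

$$\begin{aligned}
k_d(i)&=\min\bigl\{n,\ \#\{j\ge i: E_d(j)\le L_d(i)\}\bigr\},\\
E_{d+1}(i)&=e_d(E_d(i)),\\
L_{d+1}(i)&=e_d^{\,w k_d(i)}(L_d(i)).
\end{aligned}$$

By Lemma 2, the inputs of level $d$ have all the states $(L_d(i),\ j\mapsto E_d(i+j))$, provided all earlier lags were below $R$. We show that $L_d(i)-E_d(i)\ge R$ for some $i$ and some $d<d_0$.

*Growth of the lag.* A *cluster* at step $d$ is a maximal set of indices with the same value of $E_d$. The partition into clusters has period $n$, and clusters can only merge as $d$ increases. The partition thus changes at most $n-1$ times. It is therefore constant for some $nR+1$ consecutive values of $d<d_0$.

In that range, let $i_1<\dots<i_N$ be the first indices of the clusters of one period, and let $i_{N+1}=i_1+n$. Consider one step within the range.

Since $L_d\ge E_d$, the number $k_d(i_t)$ is at least the size of the cluster of $i_t$. These sizes sum to $n$. Hence $\sum_t L_d(i_t)$ increases by at least $nw$.

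Since no clusters merge, $E_{d+1}(i_t)\le E_d(i_{t+1})$ for each $t$. Otherwise the two clusters would be mapped to the same good slot. The integer intervals $(E_d(i_t),E_{d+1}(i_t)]$ are thus disjoint and lie within one cycle. Each contains exactly one good slot. Hence $\sum_tE_d(i_t)$ increases by at most $\gamma K+1+n$.

By (5), the sum of the $N\le n$ lags increases by at least one per step. After $nR$ steps, one of them is at least $R$.

*Conclusion.* All links of the subtree at some level below $d_0$ are ripe. By Lemma 3, its last link has a stage in $[0,d_0]$. This applies to every upward link of level $d_0$.

Suppose each upward link of level $d\ge d_0$ has a stage in $[d-d_0,d]$. Since $\Delta\ge(m+1)(d_0+1)$, each upward link of the next level has $m+1$ inputs of equal stage, and Lemma 3 applies. The links of level $H-2$ therefore have stages at least $H-2-d_0$. This proves (4) with $H_0=d_0+2$. ∎

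Suppose all ports have open fraction $\delta=1-\gamma$ with $\gamma<\rho$. Then (1) and (4) show that no analysis, even one that uses all offsets, can lower the base $1+\rho/\delta$ for all trees and admissible flows. Raising $\gamma$ above $(1+2/n)\rho$, while keeping $1-\gamma$ above it too, permits linear delay with small frames. A larger ST reservation can therefore reduce the best achievable AVB latency exponentially.

If $\rho>1/2$, every port has closed fraction at most $1-\rho<\rho$. Case 2 with $\delta=1$ then covers all GCLs. Together with Corollary 1, the largest relative load that allows linear latency on all trees, with small frames, lies between $n/(2n+4)$ and $1/2$.

**Corollary 2 (Cost of ignoring offsets).** Let $(1+2/n)\rho<\min\{\delta,1-\delta\}$ and $0<\varepsilon\le\rho/(2\delta)$. There are constants $\Delta,H_0$ such that, for each $H\ge H_0$, the tree $\mathcal T(\Delta,H)$ has GCLs of open fraction $\delta$ and an admissible flow set with two properties:

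- every flow has WCD at most $(H+2)P$;
- every sound offset-blind analysis returns at least $P(1+\rho/\delta-\varepsilon)^{H-H_0}$ for some flow.

*Proof.* Give every port one window of length $\delta P$, with equal offsets. Take the flows from case 1 of Theorem 2, with frames small enough for Corollary 1. A sound analysis must return at least the right side of (4) for one of them. Now shift the GCLs as in Corollary 1. The true delay becomes at most $(H+2)P$, and an offset-blind result does not change. ∎

### F. General topologies

**Theorem 3 (Chromatic threshold).** There is an absolute constant $A$ with the following property. For every $n$ and $0<\rho\le1$, there are integers $M,H_0$, bounded by a polynomial in $n/\rho$, such that the following holds for $H>H_0$. Suppose the graph $\Gamma$ of switches has girth greater than $2H$ and

$$\chi(\Gamma)\ge 2^{An/\rho}.$$

Suppose each switch has at least $2M$ talkers and $M$ listeners. Then, for every choice of GCLs,

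$$D^*(H)\ge P(1+\rho/2)^{H-H_0}.$$

*Proof.* Take $\delta=1$, $\varepsilon=\rho/2$ and $\kappa=\lceil4/\rho\rceil$. Put

$$M=K(m+1),\qquad d_0=K(R+K)+1,\qquad H_0=d_0+1 .$$

Then $K\le5n/\rho$, and $R,m,M,d_0$ are bounded by polynomials in $K$. In this proof, states and ripe links refer to scenarios of depth at most $d_0$. Call a switch *ripe* if at least $M$ of its incoming links are ripe. We first color the other switches with few colors.

*Types.* Let $v$ be a switch that is not ripe. For $1\le d\le d_0$ and $x\in\mathbb Z$, define $f_{v,d}(x)$ as the largest integer $y$ such that at least $2M$ incoming links of $v$ have a state of depth at most $d$ with $E(0)\le x$ and $s\ge y$.

By Lemma 2 with $z=1$, each talker link has a state in which $s=E(0)$ is its last good slot not after $x$. On the other hand, $y\ge x+R$ would make $2M$ links ripe. Thus

$$x-K<f_{v,d}(x)<x+R . \tag{6}$$

The function $f_{v,d}$ is non-decreasing in $x$ and in $d$, and $f_{v,d}(x+K)=f_{v,d}(x)+K$. It is determined by its value at 0 and by $K$ non-negative increments with sum $K$. There are at most $(R+K)4^K$ such functions.

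By (6), the sum $\sum_{x=0}^{K-1}f_{v,d}(x)$ takes fewer than $d_0$ values. So there is $d<d_0$ with $f_{v,d}=f_{v,d+1}$. Choose one, and call $(d,f_{v,d})$ the *type* of $v$.

*Few neighbors share a type.* Let $v$ and $v'$ be adjacent switches of the same type $(d,f)$. Let $h=(v,v')$ and $e=e_h$.

Fix $x$. At least $2M$ incoming links of $v$ have a state of depth at most $d$ with $E(0)\le x$ and $s\ge f(x)$. Discard the ripe links and the link from $v'$. At least $K(m+1)$ remain, and $m+1$ of them agree in $s$ modulo $K$. Lemma 2, with $k=1$ and $z=2$, gives $h$ a state of depth at most $d+1$ with

$$E(0)\le e(x),\qquad s\ge e^2(f(x)).$$

For some $x$ we have $e^2(f(x))>f(e(x))$. Otherwise, iteration would give, for all $i$,

$$f(e^i(0))\ \ge\ e^{2i}(f(0))\ \ge\ e^{2i}(0)-K\ \ge\ e^i(0)+i-K ,$$

which contradicts (6) at $i=R+K$. By periodicity, there is thus $x'\in\{0,\dots,K-1\}$ such that $h$ has a state of depth at most $d+1$ with $E(0)\le x'$ and $s>f(x')$.

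If $v'$ had $2MK$ neighbors of its own type, $2M$ of them would share the same $x'$. This would give $f_{v',d+1}(x')>f(x')$, contrary to the definition of its type. Each type therefore induces a subgraph of maximum degree below $2MK$. The switches that are not ripe can be properly colored with

$$\chi_0=2MK\,d_0\,(R+K)\,4^K$$

colors.

*Amplification among ripe switches.* Choose $A$ so that $\chi_0+m+2<2^{An/\rho}$ for all $n$ and $\rho$. The ripe switches then induce a graph of chromatic number greater than $m+2$. This graph contains a subgraph $\Gamma'$ of minimum degree at least $m+2$.

Every directed link of $\Gamma'$ has $m+1$ ripe inputs other than its reverse. By Lemma 3, it has stage 1 at depth at most $d_0+1$. It also has $m+1$ inputs in $\Gamma'$ other than its reverse. By induction, it has stage $i$ at depth at most $d_0+i$. Taking $i=H-H_0$ completes the proof. ∎

Graphs with arbitrarily large girth and chromatic number exist [17]. On such a topology, with enough end systems, every choice of GCLs allows exponential delay once $\rho\ge An/\log_2\chi$. By Corollary 1, suitable GCLs give linear delay for small frames when $\rho<n/(2(n+2)\lceil\log_2\chi\rceil)$. For fixed $n$, these two loads differ by a constant factor.

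## VI. Numerical Results

The lower bounds need very large networks, but Theorem 1 already helps in small ones. The following figures come from closed forms, not from simulation.

Take $H-1$ layers of four switches, with consecutive layers completely connected. Attach four talkers to each switch of the first layer and four listeners to each switch of the last. Route 64 flows so that each input-output pair of each switch is used by exactly one flow. Every link then carries four flows.

Let $C=1$ Gb/s and $a=640$ Mb/s. Each flow belongs to the highest class and sends 500 bytes every $p=125\ \mu$s, so $\rho=0.2$. Let $P=1$ ms and $W=600\ \mu$s, and allow best-effort frames of 1500 bytes. With $\bar c=2l$, we get $B=367.75\ \mu$s and $\tau=324.5\ \mu$s. An offset of $370\ \mu$s per hop satisfies (2), and Theorem 1 gives $1324.5+370(H-1)\ \mu$s.

We compare this with a lower estimate of the bound of [1], including its link and CBS shaping curves. Its service curve does not reach $ay$ before time $y+(P-W)\lceil y/W\rceil$. The first hop thus contributes at least $425\ \mu$s.

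At a later hop, suppose the earlier bounds sum to at least $J$, and put $y=\rho(p+J)$. Each of the four inputs has a burst of at least $ay/4$. Both shaping curves allow this amount within time $y/4$, provided $y/4\le W$. The hop then contributes at least

$$3y/4+(P-W)\lceil y/W\rceil .$$

The proviso holds for all entries of Table I.

**Table I. End-to-end bounds in milliseconds**

| Hops $H$ | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|
| Bound of [1], at least | 1.46 | 2.83 | 5.04 | 8.83 | 14.70 |
| Theorem 1, at most | 2.07 | 2.81 | 3.55 | 4.29 | 5.03 |

The reduction is at least 29% at seven hops and at least 65% at eleven. On short routes the bound of [1] may be smaller, and the minimum of the two should be used.

## VII. Conclusion

On trees, how far the AVB analysis of [1] can be improved depends on the relation between the AVB load and the closed time of the gates. If the gates are closed for less time than the AVB traffic needs at its idle slope, the exponential growth rate of the bound is optimal for large fan-in, under every gate schedule. If both the closed and the open time are somewhat longer than that, offsets can make the latency linear, and no offset-blind analysis can certify this in general. On topologies of large girth, the load at which linear latency is possible falls as $1/\log\chi$ for fixed $n$.

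The lower bounds use arbitrarily small frames, and they do not cover GCLs designed with knowledge of the AVB routes. The fan-in in case 2 of Theorem 2 is a very large constant. The factor $1+2/n$ in the tree threshold and the dependence on $n$ in Theorem 3 remain open.
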